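# Sharp-Order Bounds for the Number of Strict Discrete Local Minimizers of a Polynomial on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filled function methods treat an integer program by passing from one discrete local minimizer to a better one. This paper determines how many strict local minimizers there can be. For every box $B\subset\mathbb Z^n$ of Euclidean diameter $K\ge1$ and every $d\ge2$, their largest number for a polynomial of degree at most $d$ is $|B|\min\{1,d/K\}$, up to absolute constant factors. The upper bound persists under polynomial constraints if their degrees are included in $d$. For box constrained quadratic problems the maximum is found exactly. On $\{1,\dots,m\}^n$, for fixed $d\ge2$ and $k\ge1$, the largest number of points that are strictly best within $\ell_1$-distance $k$ has order $m^{n-1}n^{-\lfloor k/2\rfloor-1/2}$. The main tool extends the Gotsman–Linial bound from the binary cube to the central edges of an arbitrary box.

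**Keywords:** nonlinear integer programming, discrete local minimizer, discrete filled function method, polynomial threshold function, Littlewood–Offord problem

## 1. Introduction

Many methods of global optimization search among local minimizers rather than among all feasible points. The filled function method of Ge [4] is of this kind. Zhu [18] applied it to integer programs, and Ng, Zhang, Li and Tian [12] gave it a fully discrete form, in which a point is compared with its neighbors $x\pm e_i$. Such a method rests on the premise that local minimizers are much scarcer than feasible points, and their number bounds its number of cycles.

The test problems of [12] are mostly polynomial, and for many of them both numbers are reported. These counts differ greatly from those of the continuous theory. For instance, the convex function $\sum x_i^4+(\sum x_i)^2$ has $3,7,19,51,141$ discrete local minimizers for $n=2,\dots,6$. These are the sizes of the middle layers of $\{-1,0,1\}^n$. This raises two questions. How many discrete local minimizers can a polynomial integer program have? Is a valley along a diagonal hyperplane the worst case?

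The closest earlier result is due to Spink [17]. Proving a conjecture of Holzman, he showed that a quadratic on $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local optima. Hastings [8] considered optimality under $k$ flips and constructed binary quadratics with many such optima. The theorems of Erdős [3], Sárközy and Szemerédi [16] and Halász [7] count binary solutions of a linear equation, that is, zeros of $(\sum v_ix_i-t)^2$. Their polynomial versions (see Grebennikov [6]) also concern one level set, whereas local minimizers may all have different values. For degree $d$ on $\{1,\dots,m\}^n$, counting along coordinate lines bounds the fraction of strict local minimizers by $O(d/m)$. This does not improve with the dimension, and we know of no earlier bound of the correct order in higher degree.

We prove three results.

1. On any box of diameter $K$, the largest fraction of strict local minimizers in degree $d\ge2$ has order $\min\{1,d/K\}$. The constants are independent of the dimension, the degree and the side lengths. The upper bound allows polynomial constraints, whose degrees are then included in $d$ (Theorem 5).
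2. For box constrained quadratic problems we give the exact maximum on every box (Theorem 6).
3. On $\{1,\dots,m\}^n$, with $d\ge2$ and the neighborhood radius $k$ fixed, the largest fraction has order $1/(Kn^{\lfloor k/2\rfloor})$ (Theorem 8). For $m=k=2$ this contains the Sárközy–Szemerédi bound $O(2^nn^{-3/2})$.

The proofs need a bound on the sign changes of a polynomial. On the binary cube this is the problem of Gotsman and Linial [5]. Kane [9] found the correct exponent, and a recent preprint of OpenAI [13] bounds the average sensitivity by $8d\sqrt n$. Applying that bound to the unit cubes inside $\{1,\dots,m\}^n$ loses a factor $m$. We therefore adapt its operator method to boxes. This handles polynomials that change sign very often. We then reduce the general case to that one by passing to an extremal sub-box and multiplying random copies of the polynomial. No result of [13] is assumed.

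Section 2 fixes the notation. Section 3 bounds sign changes, and Section 4 counts local minimizers. Section 5 returns to the filled function method, and Section 6 concludes.

## 2. Preliminaries

We study the problem
$$(P)\qquad \min_{x\in X}f(x),\qquad X=\{x\in B:\ g(x)\le0\ \text{ for all } g\in\mathcal G\},$$
under two assumptions.

**Assumption 1.** $B=B_1\times\dots\times B_n$, where $B_i=\{1,\dots,m_i\}$ and $m_i\ge2$. The Euclidean diameter of $B$ is $K=(\sum_i(m_i-1)^2)^{1/2}$.

**Assumption 2.** $f$ is a real polynomial, $\mathcal G$ is a finite family of nonconstant real polynomials, and $\deg f+\sum_{g\in\mathcal G}\deg g\le d$ for an integer $d\ge1$.

The problem is *box constrained* if $\mathcal G=\emptyset$.

**Definition 1.** A point $x\in X$ is a STRICT $k$-LOCAL MINIMIZER if $f(x)<f(y)$ for all $y\in X$ with $0<\|y-x\|_1\le k$. The number of these points is $N_k$. For $k=1$ we speak of a STRICT LOCAL MINIMIZER.

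Strictness is needed, as a constant function shows. Ties can always be removed by adding a small generic linear function to $f$. This preserves all strict inequalities between values on $B$ and makes every local minimizer strict.

**Definition 2.** A BOX $Q$ is a product of finite nonempty intervals of integers. If these have $s_1,\dots,s_n$ points, put
$$R(Q)=\Big(\sum_{i:\,s_i\ge2}s_i^2\Big)^{1/2}.$$
An EDGE of $Q$ in direction $i$ is a pair $\{x,x+e_i\}\subset Q$. It is CENTRAL if $x_i$ is the $t$th point of the $i$th interval and $s_i/4<t<3s_i/4$.

We write $R=R(B)$, so that $K\le R\le2K$. On the binary cube every edge is central.

**Definition 3.** A polynomial $p$ CUTS an edge if $p>0$ at exactly one of its ends. For a given $p$, let $c_i(Q)$ be the number of cut central edges of $Q$ in direction $i$, divided by $|Q|$. Put
$$\Phi(Q)=\sum_i s_i^2\,c_i(Q).$$

Subtracting a small positive constant from $p$ removes its zeros on $Q$ and leaves the cut edges unchanged. In particular, $p$ cuts at most $\deg p$ edges of any coordinate line.

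**Example 1.** Let $d\ge2$ and $\ell(x)=\sum x_i$. For uniform $x\in B$, the variance of $\ell$ is $\sum(m_i^2-1)/12\le K^2/4$. By Chebyshev's inequality, a set of at most $3K$ values of $\ell$ accounts for at least $3/4$ of $B$. The values of one parity in this set account for at least $3/8$ of $B$.

Let $\mathcal T$ consist of the $\lfloor d/2\rfloor$ most frequent of these values, or of all of them if there are fewer. Put
$$f(x)=\prod_{t\in\mathcal T}(\ell(x)-t)^2 .$$
A unit step changes the parity of $\ell$, so every zero of $f$ in $B$ is a strict local minimizer. Since $\lfloor d/2\rfloor\ge d/3$, the box constrained problem has
$$N_1\ge\tfrac1{24}\,|B|\min\{1,d/K\}.\tag{1}$$

## 3. Sign changes of a polynomial on a box

### 3.1. A polynomial that alternates often has large degree

The weighted degree operator in the next proof, and the idea of estimating its commutators and anticommutator, are adapted from the argument for the binary cube in [13]. On a box we complete the argument with Ky Fan's maximum principle.

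**Lemma 1.** *Let $Y=\prod_i\{0,\dots,s_i-1\}$, where all $s_i\ge2$ are even. Let $P$ be a polynomial of degree at most $q$ with no zero on $Y$. Let $\theta_i$ be the fraction of points $y\in Y$ such that $P$ cuts every edge of $Y$ in direction $i$ that contains $y$. Then*
$$\sum_i s_i^2\theta_i^3\le56\,q\,R(Y).$$

**Proof:** Matrix norms in this proof are Frobenius norms. Put
$$D=\sum_i(s_i-1),\qquad \sigma^2=\sum_i\frac{s_i^2-1}{12},\qquad b(y)=\prod_i\binom{s_i-1}{y_i},\qquad \chi(y)=(-1)^{\sum y_i}.$$
A monomial of degree less than $D$ has degree less than $s_i-1$ in some $y_i$. Its difference of order $s_i-1$ in that variable vanishes. Hence
$$\sum_{y\in Y}\chi(y)b(y)u(y)=0\qquad\text{whenever }\deg u<D.\tag{2}$$

Let $V_t=\{\sqrt{b|P|}\,u:\deg u\le t\}\subset\mathbb R^Y$ and $V_{-1}=\{0\}$. Let $\Pi_t$ be the orthogonal projection onto $V_t\cap V_{t-1}^\perp$. The monomials $y^\alpha$, $\alpha\in Y$, form a basis of $\mathbb R^Y$, and reducing a polynomial to this basis does not raise its degree. Thus $\sum_{t=0}^D\Pi_t=I$, and the rank of $\Pi_t$ is the number of $\alpha\in Y$ with $\sum\alpha_i=t$. The symmetric matrix
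$$M=\sum_{t=0}^D(t-D/2)\,\Pi_t$$
therefore satisfies $\|M\|^2=\sigma^2|Y|$.

Split the sum $\sum_{x,y}M_{xy}^2$ as
$$\sigma^2|Y|=S_0+S_{\rm cut}+S_{\rm uncut}+S_{\rm far},\tag{3}$$
according as $x=y$, $\{x,y\}$ is a cut edge, $\{x,y\}$ is an uncut edge, or $\|x-y\|_2^2\ge2$.

*Step 1: $S_0$ and $S_{\rm cut}$ are small.* Let $H$ be the diagonal matrix with entries $h=\chi\operatorname{sgn}P$. By (2), $\Pi_tH\Pi_{t'}=0$ when $t+t'+q<D$.

Give the pair $(t,t')$ the probability $\|\Pi_tH\Pi_{t'}\|^2/|Y|$, and put $\xi=t-D/2$ and $\eta=D/2-t'$. Since $H$ is orthogonal, $t$ and $t'$ are each distributed as $\sum\alpha_i$ for uniform $\alpha\in Y$. So $\xi$ and $\eta$ have the same distribution, with mean $0$ and variance $\sigma^2$. Moreover, $\eta\le\xi+q$ with probability one, and
$$\|MH+HM\|^2=|Y|\,\mathbb E(\xi-\eta)^2.$$

The function $\psi(u)=u|u|$ satisfies
$$\tfrac12(u-v)^2\le\psi(u)-\psi(v)\le(u-v)(|u|+|v|)\qquad(u\ge v).$$
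Since $\psi(\eta)-\psi(\xi)$ has mean zero,
$$\mathbb E(\xi-\eta)^2\le2\,\mathbb E|\psi(\eta)-\psi(\xi)|=4\,\mathbb E(\psi(\eta)-\psi(\xi))_+\le8q\sigma .$$
The entries of $MH+HM$ are $M_{xy}(h(x)+h(y))$. We have $h(x)=h(y)$ on the diagonal and on cut edges, so
$$S_0+S_{\rm cut}\le2q\sigma|Y|.\tag{4}$$

*Step 2: $S_{\rm far}$ is small.* Let $Z_i$ be the diagonal matrix with entries $z_i(y)=y_i-(s_i-1)/2$. Let $G_i=MZ_i-Z_iM$, whose entries are $M_{xy}(y_i-x_i)$.

The matrix $Z_i$ is symmetric and maps $V_t$ into $V_{t+1}$. Hence $\Pi_tZ_i\Pi_{t'}=0$ for $|t-t'|\ge2$. With $\iota=\sqrt{-1}$ and the unitary matrix $U=\sum_t\iota^t\Pi_t$, a comparison of blocks gives
$$G_i=\frac1{2\iota}\,(UZ_iU^*-U^*Z_iU).$$
Let $E$ be an orthogonal projection. The triangle inequality and Ky Fan's maximum principle yield
$$\|EG_i\|^2\le\text{the sum of the }\operatorname{rank}E\text{ largest numbers among }z_i(y)^2,\ y\in Y.\tag{5}$$
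Take $E=I$ and sum over $i$. This gives $\sum_{x,y}\|x-y\|_2^2M_{xy}^2\le\sigma^2|Y|$. Comparison with (3) shows that $S_{\rm far}\le S_0$. By (3) and (4),
$$S_{\rm uncut}\ge(\sigma^2-4q\sigma)|Y|.\tag{6}$$

*Step 3: an upper bound for $S_{\rm uncut}$.* Let $E_i$ be the coordinate projection onto the points that lie on an uncut edge in direction $i$. Its rank is $(1-\theta_i)|Y|$, and $S_{\rm uncut}\le\sum_i\|E_iG_i\|^2$.

Since $s_i$ is even, $|z_i|$ is uniform on $\{j-\frac12:1\le j\le s_i/2\}$. Its $u$-quantile is therefore at least $us_i/4$. So the $\theta_i|Y|$ smallest numbers $z_i(y)^2$ add up to at least $|Y|s_i^2\theta_i^3/48$. By (5),
$$S_{\rm uncut}\le\Big(\sigma^2-\frac1{48}\sum_is_i^2\theta_i^3\Big)|Y|.$$
Together with (6), this gives $\sum s_i^2\theta_i^3\le192\,q\sigma\le56\,qR(Y)$. □

### 3.2. The number of sign changes is at most linear in the degree

Lemma 1 is weak when cut edges are rare. The next proof makes them frequent, at a proportional cost in degree.

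**Theorem 2.** *There is an absolute constant $C_1$ such that $\Phi(B)\le C_1\,q\,R(B)$ for every box $B$ and every polynomial $p$ of degree at most $q$.*

**Proof:** We may assume that $p$ has no zero on $B$ and that $\Phi(B)>0$. Let $\Lambda$ be the maximum of $\Phi(Q)/R(Q)$ over all boxes $Q\subset B$ with more than one point. It suffices to show that $\Lambda\le C_1q$.

Replace $B$ by a maximizing box, discard its constant coordinates, and translate it so that Assumption 1 holds. Let $Q\subset B$ be a box, and let $J$ be a set of directions in which $Q$ has $s_i\ge2$ points. Fixing the other coordinates and averaging over the resulting slices gives
$$\sum_{i\in J}s_i^2c_i(Q)\le\Lambda\Big(\sum_{i\in J}s_i^2\Big)^{1/2}.\tag{7}$$

*Step 1: frames.* Put $s_i=2$ if $m_i<64$, and $s_i=2\lfloor m_i/4\rfloor$ otherwise. Then $s_i$ is even and $m_i/32\le s_i\le m_i$. Let $Y_i=\{0,\dots,s_i-1\}$.

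A *frame* for coordinate $i$ consists of intervals $Q_i(y)\subset B_i$, indexed by $y\in Y_i$, and a random affine map $\varphi_i:Y_i\to B_i$. We use three kinds.

- A passive frame has $Q_i(y)=\{v\}$ and $\varphi_i(y)=v$ for a fixed $v\in B_i$.
- If $m_i<64$, there is an active frame for each edge $\{v,v+1\}$ of $B_i$. It has $Q_i(y)=\{v,v+1\}$, and $\varphi_i$ is $y\mapsto v+y$ or $y\mapsto v+1-y$ with equal probability.
- If $m_i\ge64$, there is one active frame. It has $Q_i(y)=\{y+1,\dots,y+s_i\}$ and $\varphi_i(y)=y+v$, with $v$ uniform on $\{1,\dots,s_i\}$.

In every frame, $\varphi_i(y)$ is uniform on $Q_i(y)$. In an active frame, an edge of $Y_i$ containing $y$ is mapped to any given edge of $Q_i(y)$ with probability at least $1/s_i$.

Now choose the frame at random. Give each active frame probability $1/m_i$ if $m_i<64$, and probability $s_i/m_i$ otherwise. Choose $y_i\in Y_i$ uniformly, and then a uniform point of $Q_i(y_i)$. The active frames contribute at most $1/m_i$ to the probability of obtaining any given $v\in B_i$. Give the passive frame $\{v\}$ the probability that brings this up to $1/m_i$. The point obtained is then uniform on $B_i$.

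We claim that each central edge $\{t,t+1\}$ of $B_i$ is a central edge of $Q_i(y_i)$ with probability at least $1/64$. This is clear if $m_i<64$. Otherwise write $s=s_i\ge32$. Since $2s\le m_i<2s+4$, we have $s/2<t<3s/2+3$. The suitable values of $y_i$ are the integers in
$$(t-3s/4,\ t-s/4)\cap(-1,s).$$
This interval has length at least $s/4-3$, so it contains at least $s/4-4\ge s/8$ integers. The active frame has probability at least $1/3$, and the claim follows.

Make these choices independently for all coordinates, and put $Q(y)=\prod_iQ_i(y_i)$. A cut central edge of $B$ in direction $i$ contributes to $\mathbb E\,\Phi(Q(y))$ at least
$$s_i^2\cdot\frac1{64s_i}\prod_{j\ne i}\frac1{m_j}\ \ge\ \gamma\,\frac{m_i^2}{|B|},\qquad\text{where }\gamma=2^{-11}.$$
We can therefore fix the frames so that $\mathbb E_y\Phi(Q(y))\ge\gamma\Phi(B)=\gamma\Lambda R(B)$.

From now on $i$ runs over the active coordinates, of which there is at least one. Let $Y=\prod_iY_i$ and $R'=R(Y)\le R(B)$. Then
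$$\mathbb E_{y\in Y}\,\Phi(Q(y))\ge\gamma\Lambda R'.\tag{8}$$

*Step 2: the cut edges are spread out.* Put $\tau=\gamma\Lambda/(2R')$. Since $\Phi(Q(y))\le R'^2$, (8) gives $\tau\le1/2$. Let $J(y)=\{i:c_i(Q(y))\ge\tau\}$. By (7),
$$\Phi(Q(y))\le\tau R'^2+\Lambda\Big(\sum_{i\in J(y)}s_i^2\Big)^{1/2}.$$
Average over $y$, and apply (8) and Jensen's inequality. This yields
$$\sum_is_i^2\,\Pr_y\big(i\in J(y)\big)\ge\gamma^2R'^2/4.\tag{9}$$

*Step 3: multiplying copies.* Let $L=\lceil2/\tau\rceil\le3/\tau$. Let $\varphi:Y\to B$ be the random affine map whose independent components are given by the fixed frames. Take independent copies $\varphi^{(1)},\dots,\varphi^{(L)}$ and independent uniform bits $\epsilon_1,\dots,\epsilon_L\in\{0,1\}$. The polynomial
$$P=\prod_{l=1}^L\big(p\circ\varphi^{(l)}\big)^{\epsilon_l}$$
has degree at most $Lq$ and no zero on $Y$.

Fix $y\in Y$ and $i\in J(y)$. An edge at $y$ in direction $i$ is mapped by $\varphi$ to any given edge of $Q(y)$ in that direction with probability at least $1/|Q(y)|$. So it is cut by $p\circ\varphi$ with probability at least $\tau$. There are at most two such edges at $y$. With probability at least $1-2e^{-2}>1/2$, each of them is cut by some $p\circ\varphi^{(l)}$.

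Condition on maps with this property. Each of these edges is cut by $P$ exactly when a certain nonzero linear form in $(\epsilon_l)$ equals $1$ modulo $2$. Two such equations hold together with probability at least $1/4$. Thus the numbers $\theta_i$ of Lemma 1 satisfy $\mathbb E\theta_i\ge\frac18\Pr_y(i\in J(y))$.

By (9), some choice of $P$ has $\sum s_i^2\theta_i\ge\gamma^2R'^2/32$. Jensen's inequality and Lemma 1 now give
$$\Big(\frac{\gamma^2}{32}\Big)^3R'^2\le\sum_is_i^2\theta_i^3\le56\,Lq\,R'\le\frac{336\,q\,R'^2}{\gamma\Lambda}.$$
Hence $\Lambda\le2^{101}q$. □

## 4. The number of strict local minimizers

### 4.1. The largest fraction has order $\min\{1,d/K\}$

We orient each edge uphill and estimate the divergence of the resulting weighted flow.

For $x\in\mathbb Z^n$, let $F(x)=f(x)$ if $g(x)\le0$ for all $g\in\mathcal G$, and let $F(x)=+\infty$ otherwise. Put $\omega_i(x)=1$ if $F(x+e_i)>F(x)$, and $\omega_i(x)=-1$ otherwise. The value $\omega_i(x)$ is determined by which of the polynomials
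$$f(x+e_i)-f(x),\qquad g(x),\qquad g(x+e_i)\qquad(g\in\mathcal G)\tag{10}$$
are positive. Their degrees add up to at most $2d$.

Give the edge $\{t,t+1\}$ in coordinate $i$ the weight
$$a_i(t)=m_i\max\{0,\ m_i/4-|t-m_i/2|\}.$$
This weight vanishes unless the edge is a central edge of $B_i$. Also $a_i\le m_i^2/4$ and $|a_i(t)-a_i(t-1)|\le m_i$. For $x\in B$ define
$$T_i(x)=a_i(x_i)\,\omega_i(x)-a_i(x_i-1)\,\omega_i(x-e_i),\qquad T=\sum_iT_i .$$
At a strict local minimizer no cancellation occurs:
$$T(x)=\sum_i\big(a_i(x_i)+a_i(x_i-1)\big).\tag{11}$$

The next lemma uses a discrete form of the classical identity for the mean square of a divergence. On the binary cube, the squares that contribute to it are those with "reciprocal sign epistasis", whose number was related to the number of local optima in [14, 15].

**Lemma 3.** *We have $\sum_{x\in B}T(x)^2\le(C_1+1)\,d\,R^3|B|$.*

**Proof:** Let $n_{ij}$ be the number of central edges of $B$ in direction $j$ across which $\omega_i$ changes. Each such edge is cut by one of the polynomials (10). Theorem 2 gives
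$$\sum_jm_j^2\,n_{ij}\le2C_1dR|B|\qquad\text{for every }i.\tag{12}$$

Let $i\ne j$. Sum by parts in directions $i$ and $j$. There are no boundary terms, because the weights vanish on edges leaving $B$. We obtain
$$\sum_{x\in B}T_iT_j=\sum_{x\in B}a_i(x_i)a_j(x_j)\big(\omega_i(x+e_j)-\omega_i(x)\big)\big(\omega_j(x+e_i)-\omega_j(x)\big)\le\tfrac14m_i^2m_j^2\,n_{ij}.$$

For the diagonal terms, write
$$T_i(x)=\big(a_i(x_i)-a_i(x_i-1)\big)\omega_i(x)+a_i(x_i-1)\big(\omega_i(x)-\omega_i(x-e_i)\big).$$
This gives $\sum_xT_i^2\le2m_i^2|B|+\frac12m_i^4n_{ii}$.

Adding all terms and using (12), we find $\sum_xT^2\le2R^2|B|+C_1dR^3|B|$. The lemma follows because $R\ge2$. □

The right side of (11) is small if most coordinates of $x$ are near the ends of their intervals. We count such points separately.

**Definition 4.** Coordinate $i$ is INNER at $x\in B$ if $x_i\in\{t,t+1\}$ for some integer $t$ with $m_i/3\le t\le2m_i/3$. The point $x$ is PERIPHERAL if the sum of $m_i^2$ over its inner coordinates is less than $R^2/12$.

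Such an edge $\{t,t+1\}$ is central and has weight at least $m_i^2/12$. By (11),
$$T(x)\ge R^2/144\quad\text{at every nonperipheral strict local minimizer }x.\tag{13}$$

**Lemma 4.** *Let $m_*=\max_im_i$. The number of peripheral strict local minimizers is at most*
$$\frac{6d|B|}{m_*}\exp\Big(-\frac{R^2}{72m_*^2}\Big).$$

**Proof:** Suppose that $m_1=m_*$, and consider a line in direction $1$. Between two consecutive strict local minimizers on it, $\omega_1$ changes from $1$ to $-1$. The polynomials (10) cut at most $2d$ edges of the line in total. So the line contains at most $2d+1\le3d$ strict local minimizers.

There are $|B|/m_*$ such lines. It remains to show that the fraction of them containing a peripheral point is at most $2\exp(-R^2/(72m_*^2))$. This is trivial if $m_*^2>R^2/2$.

Otherwise, choose $x\in B$ uniformly. The coordinates are inner independently, each with probability at least $1/3$. The sum of $m_i^2$ over the inner coordinates $i\ge2$ depends only on the line and has mean at least $R^2/6$. By Hoeffding's inequality, it is less than $R^2/12$ with probability at most
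$$\exp\Big(-\frac{2(R^2/12)^2}{\sum_im_i^4}\Big)\le\exp\Big(-\frac{R^2}{72m_*^2}\Big).\qquad□$$

**Theorem 5.** *There is an absolute constant $C_0$ such that every problem $(P)$ satisfying Assumptions 1 and 2 has*
$$N_1\le C_0\,|B|\min\{1,d/K\}.$$
*For every $B$ and every $d\ge2$, some box constrained problem of degree at most $d$ has $N_1\ge\frac1{24}|B|\min\{1,d/K\}$.*

**Proof:** By (13) and Lemma 3, at most $144^2(C_1+1)d|B|/R$ strict local minimizers are nonperipheral. Since $te^{-t^2/72}<4$ for all $t\ge0$, Lemma 4 bounds the number of the others by $24d|B|/R$. The upper bound follows from $R\ge K$ and $N_1\le|B|$. The lower bound is (1). □

### 4.2. The maximum for quadratic objectives can be found exactly

For a box $Q$, let $w(Q)$ be the largest number of its points with the same coordinate sum. For an empty product of intervals put $w=1$.

The next proof combines Kleitman's block construction [10] with the chain decomposition of de Bruijn, Tengbergen and Kruyswijk [2]. The case $m_1=\dots=m_n=2$ is Spink's theorem [17].

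**Theorem 6.** *Let $(P)$ be box constrained.*

1. *If $f(x)=\sum_if_i(x_i)+\sum_{i<j}q_{ij}x_ix_j$, where each $f_i$ has nondecreasing differences on $B_i$, then $N_1\le w(B)$.*
2. *The maximum of $N_1$ over all polynomials of degree at most two is*
$$\max_{I\subset\{i:\,m_i\ge3\}}\ 2^{|I|}\,w\Big(\prod_{i\notin I}B_i\Big).$$

**Proof:** Say that two distinct points $x,y$ *conflict* if
$$(y_i-x_i)\sum_{l<i}q_{li}(y_l-x_l)\ge0,$$
where $i$ is the last coordinate in which they differ. Two conflicting points of $B$ cannot both be strict local minimizers. Indeed, if $y_i>x_i$, we would have
$$0<f(x+e_i)-f(x)\le f(y)-f(y-e_i)<0 .$$

By induction on $i$, we partition $B_1\times\dots\times B_i$ into blocks of pairwise conflicting points. For $i=0$ there is one block, of size one.

Take a block of size $b$ at stage $i-1$. List its points $u^1,\dots,u^b$ in nondecreasing order of $\sum_{l<i}q_{li}u_l$. From the grid $\{1,\dots,b\}\times B_i$ remove the chain
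$$(1,1),\dots,(1,m_i),(2,m_i),\dots,(b,m_i),$$
and repeat this on the remaining rectangle. The resulting chains have sizes $b+m_i-1,\ b+m_i-3,\ \dots,\ |b-m_i|+1$. Replacing $(a,t)$ by $(u^a,t)$ turns each chain into a block. Two of its points conflict by induction if their last coordinates agree, and by the chosen order otherwise.

To count the blocks, put $[b]=z^{b-1}+z^{b-3}+\dots+z^{1-b}$. Then
$$[b][m]=[b+m-1]+[b+m-3]+\dots+[\,|b-m|+1\,].$$
Hence $\prod_i[m_i]$ is the sum of $[b]$ over the final blocks. Their sizes all have the same parity, so the number of blocks is the coefficient of $z^0$ or of $z^1$ in this product. Each coefficient counts the points of $B$ with a given coordinate sum. This proves part 1.

For part 2, let $I$ be the set of $i$ with $m_i\ge3$ for which $x_i^2$ has a negative coefficient. At a strict local minimizer, each $x_i$ with $i\in I$ is an endpoint of $B_i$. Apply part 1 to each of the $2^{|I|}$ choices of endpoints. This gives the upper bound. For any admissible $I$, the corresponding count is attained by
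$$f(x)=\Big(\sum_{i\notin I}x_i-t\Big)^2-\sum_{i\in I}\Big(x_i-\frac{m_i+1}2\Big)^2,$$
where $t$ is a most frequent value of $\sum_{i\notin I}x_i$. □

### 4.3. Every second increase of the radius gains a factor $n$

In this subsection $B=\{1,\dots,m\}^n$, so that $R=m\sqrt n$. By Theorem 2, a polynomial of degree at most $q$ cuts at most
$$C_1q\sqrt n\,m^{n-1}\tag{14}$$
central edges.

Put $r=\lfloor k/2\rfloor$. Distinct strict $k$-local minimizers are at $\ell_1$-distance greater than $2r$, so the balls of radius $r$ around them are disjoint. We show that, if these minimizers are numerous, $T$ stays large on a substantial part of these balls.

For each nonperipheral $x$, fix a set $I(x)$ of $\nu=\lceil n/12\rceil$ inner coordinates. For each $i\in I(x)$, fix a step $v_i=v_i(x)\in\{\pm e_i\}$ from $x$ along a central edge. For $A\subset I(x)$ put $x_A=x+\sum_{i\in A}v_i$. Every edge $\{x_A,x_{A\cup\{i\}}\}$ is central.

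**Lemma 7.** *Given integers $d,r\ge1$ and $0<\varepsilon<1$, there are constants $n_0$ and $C_2$ with the following property. Let $n\ge n_0$, and let $S\ne\emptyset$ be a set of nonperipheral points at pairwise $\ell_1$-distances greater than $2r$. Put*
$$\beta=m^{n-1}n^{-r-1/2}/|S|.$$
*Choose $x\in S$ uniformly, and then a uniform $r$-element set $A_0\subset I(x)$. Every polynomial $p$ of degree at most $d$ satisfies*
$$\Pr\big(\operatorname{sgn}p(x_{A_0})\ne\operatorname{sgn}p(x)\big)\le\varepsilon+C_2\beta,$$
*where $\operatorname{sgn}0=0$.*

**Proof:** Let $\kappa_r,\dots,\kappa_{r+d}$ be the Lagrange coefficients for which $u(0)=\sum_t\kappa_tu(t)$ for every univariate $u$ of degree at most $d$. They add up to $1$. Choose $\lambda>1$, and then positive integers $D$ and $L$, such that
$$(\lambda^{2d}-1)\sum_t|\kappa_t|\le\frac12,\qquad (D+1)^d\Big(\frac{1+\lambda^{-2}}2\Big)^D<1,\qquad L\ge\frac{2(r+D)(r+d)}\varepsilon .$$
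Put $n_0=24L$. Given $x$, draw a uniform sequence $j_1,\dots,j_L$ of distinct elements of $I(x)$. Let $J$ be its set of entries, and take $A_0=\{j_1,\dots,j_r\}$.

For a signed unit vector $v$, let $\mathcal P_v$ consist of the two polynomials
$$p(z+v)^2-\lambda^2p(z)^2\qquad\text{and}\qquad p(z)^2-\lambda^2p(z+v)^2 .$$
Call $(x,J)$ *regular* if the following holds for all $A\subset J$ with $|A|\ge r$ and all $i\in J\setminus A$. The edge $\{x_A,x_{A\cup\{i\}}\}$ is not cut by $p$, by $-p$, or by any member of $\mathcal P_{v_j}$ with $j\in J\setminus(A\cup\{i\})$.

*Step 1: irregularity has probability $O(\beta)$.* Fix the positions in the sequence occupied by $A$, $i$ and $j$, and let $a=|A|\ge r$.

For a given $z\in B$, at most $r!\,(2n)^{a-r}$ choices of $x$ and of the entries forming $A$ give $x_A=z$. Indeed, the last $a-r$ signed steps determine a point at distance $r$ from $x$. That point determines $x$ and the set of the first $r$ steps.

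There are $2n$ choices of the vector $v_j$, and it determines $j$. For each choice, (14) leaves $O(\sqrt n\,m^{n-1})$ cut central edges with a marked end $z$, and the edge determines $i$. Since $\nu\ge2L$, each choice of $x$ and of the $a+2$ entries has probability at most $(24/n)^{a+2}/|S|$. The probability of a violation at these positions is therefore
$$O\big(n^{a-r}\cdot n\cdot\sqrt n\,m^{n-1}\cdot n^{-a-2}/|S|\big)=O(\beta).$$
For $\pm p$ the same count applies with $j$ omitted. The number of choices of positions depends only on $L$. So $(x,J)$ is irregular with probability at most $C_2\beta$.

*Step 2: few directions change $|p|$ much.* Let $(x,J)$ be regular. Adding one element at a time shows that $\operatorname{sgn}p(x_A)$ is the same for all $A\subset J$ with $|A|\ge r$. In the same way, each $j\in J$ has one of the following types, simultaneously for all $A\subset J\setminus\{j\}$ with $|A|\ge r$:

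- *growing*, if $|p(x_{A\cup\{j\}})|>\lambda|p(x_A)|$;
- *shrinking*, if $|p(x_A)|>\lambda|p(x_{A\cup\{j\}})|$;
- *calm*, if neither inequality holds.

Suppose that $r+D$ directions are growing, or that $r+D$ are shrinking. Keep $r$ of them in $A$, and consider the $D$-dimensional cube spanned by the other $D$. On this cube $|p|$ has a maximum $\mu>0$ at one vertex, and is at most $\lambda^{-t}\mu$ at distance $t$ from it. The mean of $p^2$ is thus at most $\mu^2((1+\lambda^{-2})/2)^D$.

On the other hand, $p$ is a combination of at most $(D+1)^d$ Walsh characters of this cube. By the Cauchy–Schwarz inequality, $\mu^2$ is at most $(D+1)^d$ times the mean of $p^2$. This contradicts the choice of $D$.

So fewer than $2(r+D)$ directions fail to be calm. Given $(x,J)$, the order of $J$ is uniform. Hence $j_1,\dots,j_{r+d}$ are all calm with conditional probability at least $1-\varepsilon$.

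*Step 3: extrapolation to $x$.* Suppose that $(x,J)$ is regular and that all directions in $J'=\{j_1,\dots,j_{r+d}\}$ are calm. Any $A\subset J'$ with $|A|\ge r$ is joined to $A_0$ through $J'$ in at most $2d$ steps. Therefore
$$|p(x_A)-p(x_{A_0})|\le(\lambda^{2d}-1)\,|p(x_{A_0})| .$$
Let $u(t)$ be the mean of $p(x_A)$ over the $t$-element sets $A\subset J'$. By the symmetrization of Minsky and Papert [11], $u$ is a polynomial of degree at most $d$. Indeed, a product of $a$ distinct membership indicators has mean $\binom ta/\binom{r+d}a$.

Thus $p(x)=u(0)=\sum_t\kappa_tu(t)$, and the choice of $\lambda$ gives
$$|p(x)-p(x_{A_0})|\le\tfrac12|p(x_{A_0})|.$$
So the two values have the same sign. □

**Theorem 8.** *Fix $d\ge2$ and $k\ge1$. There are constants $c,C>0$, depending only on $d$ and $k$, such that the following holds for all $m\ge2$ and $n\ge1$. Every problem $(P)$ on $B=\{1,\dots,m\}^n$ satisfying Assumption 2 has*
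$$N_k\le C\,m^{n-1}n^{-\lfloor k/2\rfloor-1/2},$$
*and some box constrained convex quadratic problem has $N_k\ge c\,m^{n-1}n^{-\lfloor k/2\rfloor-1/2}$.*

**Proof:** Let $r=\lfloor k/2\rfloor$. If $r=0$ or $n$ is bounded, the upper bound follows from Theorem 5. So let $r\ge1$, take $\varepsilon=10^{-4}/d$ in Lemma 7, and assume $n\ge\max\{n_0,2000r\}$.

By Lemma 4, at most $6d\,m^{n-1}e^{-n/72}$ strict $k$-local minimizers are peripheral. This is within the required bound. Let $S$ be the set of the others, which we may assume to be nonempty. If $C_2\beta>\varepsilon$, then $|S|$ is within the required bound as well.

Suppose that $C_2\beta\le\varepsilon$. Choose $x$ and $A_0$ as in Lemma 7, and put $y=x_{A_0}$. The values $\omega_i(z)$ and $\omega_i(z-e_i)$ are determined by the signs at $z$ of at most $2+3|\mathcal G|\le5d$ polynomials of degree at most $d$. If $i\notin A_0$ and these signs agree at $x$ and $y$, then $T_i(y)=T_i(x)$. In every case $|T_i(y)-T_i(x)|\le m^2$. Lemma 7 gives
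$$\mathbb E|T(y)-T(x)|\le m^2(r+10d\varepsilon n)\le0.0015\,R^2 .$$
By (13) and Markov's inequality, $T(y)\ge R^2/288$ with probability at least $1/2$.

The $|S|\binom\nu r$ equally likely choices of $(x,A_0)$ give distinct points $y$. Lemma 3 therefore yields
$$\frac12\,|S|\binom\nu r\le288^2(C_1+1)\,d\,\frac{m^{n-1}}{\sqrt n}.$$
Since $\binom\nu r\ge(n/(12r))^r$, the upper bound follows.

For the lower bound we use integers without short additive relations, as in Bose and Chowla [1]. The standard power sum construction suffices. Choose a prime $q$ with $\max\{n,r\}<q\le2\max\{n,r\}$. Put $b=(2r+1)q$ and
$$\alpha_i=b^r+\sum_{t=1}^r(i^t\bmod q)\,b^{t-1}\le2b^r\qquad(1\le i\le n).$$

Suppose that $z\in\mathbb Z^n$ satisfies $\|z\|_1\le2r+1$ and $\sum\alpha_iz_i=0$. Each sum $\sum_iz_i(i^t\bmod q)$ has absolute value less than $b$. Successive reduction modulo $b$ shows that all these sums vanish, and then that $\sum z_i=0$.

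The positive and negative parts of $z$ thus describe two multisets in $\mathbb F_q$ of the same size, at most $r$, whose first $r$ power sums agree. By Newton's identities the multisets are equal. Their supports are disjoint, so $z=0$.

Since $k\le2r+1$, every zero in $B$ of $f(x)=(\sum\alpha_ix_i-t)^2$ is a strict $k$-local minimizer. The standard deviation of $\sum\alpha_ix_i$ on $B$ is at most $b^rm\sqrt n=O(mn^{r+1/2})$. By Chebyshev's inequality, some integer value $t$ is taken at least $c\,m^{n-1}n^{-r-1/2}$ times. □

## 5. Consequences for the discrete filled function method

A two-phase method alternates between descent to a local minimizer and a search for a better point. We assume that ties have been removed as in Section 2. This does not raise the degree of a nonconstant objective, and the resulting global minimizer also solves the original problem.

**Corollary 9.** *Let Assumptions 1 and 2 hold, and let $f$ take distinct values on $X$.*

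1. *A method that generates local minimizers with decreasing values generates at most $C_0d|B|/K$ of them.*
2. *If $(P)$ is box constrained, the basins of discrete steepest descent contain on average at least $K/(C_0d)$ points.*
3. *Let $X=B=\{1,\dots,m\}^n$. Run Algorithm 2 of [12] with all neighbors in $B$ of the current minimizer as initial points for the filled function. Over all starting points, it has at most $C\,m^{n-1}n^{-3/2}$ possible outputs, where $C$ depends only on $d$.*

**Proof:** Every local minimizer is strict, so part 1 follows from Theorem 5. The $N_1$ basins partition $B$, which gives part 2.

Before the algorithm stops at $x^*$, its Step 6 has compared $f(x^*)$ with the values at all neighbors of all neighbors of $x^*$. In a box these include every point at $\ell_1$-distance two. Thus $x^*$ is a strict 2-local minimizer, and Theorem 8 gives part 3. □

A small generic linear perturbation of Example 1 has a unique global minimizer and still satisfies (1). For $2\le d\le K$, part 2 is therefore sharp up to an absolute constant. So is part 1, if nothing is required of the method beyond improvement. We do not claim that a particular filled function visits that many minimizers.

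## 6. Conclusions

In the worst case, the share of strict local minimizers of a polynomial of degree $d\ge2$ on a box is governed by the ratio $d/K$. Parallel diagonal valleys are extremal up to an absolute constant. On boxes with equal sides, and for fixed degree and radius, widening the neighborhood to radius $k$ gains a further factor of order $n^{\lfloor k/2\rfloor}$. No larger gain can be guaranteed, even for convex quadratics.

The constants obtained here are very large, except in the exact quadratic result. The leading constant for $d\ge3$ is not determined here. Neither is the dependence on $d$ and on unequal side lengths when $k\ge2$.
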